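# STABILITY AND FIDELITY OF NON-LINEAR ESTIMATORS FOR ILL-CONDITIONED SYSTEMS WITH GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimator for an ill-conditioned linear system should be both accurate and insensitive to changes in the data. We determine, up to absolute constants, when both properties are attainable, for any matrix $A$, any convex set $K$ of solutions, and white Gaussian noise of known variance. A $\Lambda$-Lipschitz estimator with root mean-square error at most $\varepsilon$ on $K$ can exist only if some estimator has this accuracy and $|x-x'|\le 2\varepsilon+\Lambda|A(x-x')|$ on $K$. We prove that these two conditions yield a $5\Lambda$-Lipschitz estimator with error at most $3\varepsilon$. Without convexity no constants will do.

The result follows from a theorem which replaces an arbitrary estimator by a Lipschitz one and compares their errors at every solution in $K$, at the price of a reduced noise level and a noise-free approximation term. A version for unknown variance, which needs more equations than the rank and has one further error term, applies to generalized cross-validation. When the variance is known and a Lipschitz pilot estimator of small bias is available, we give an explicit construction.

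## 1. Introduction

Let $A$ be a real $m\times n$ matrix, possibly ill-conditioned or singular. We wish to recover $x$ from the data

$$z=Ax+\sigma\xi, \tag{1}$$

where $\xi$ is a standard Gaussian vector. Gaussian noise whose covariance is a multiple of a known non-singular matrix can be brought to this form. We write $\langle\ \rangle$ for the expected value and $|\ |$ for the Euclidean norm. An estimate $\hat x$ is usually judged by the expected value of its parameter error or its predictive error,

$$X=|x-\hat x|^2,\qquad Y=|Ax-A\hat x|^2 .$$

O'Brien and Holt [15] set out a program for this problem in which the estimate may be non-linear in the data, should make an objective such as $\langle X\rangle$ small, and must be stable. Extending the generalized cross-validation (GCV) of Golub, Heath and Wahba [9], they found an ideal spectral filter which minimizes $\langle X\rangle$ and $\langle Y\rangle$ together and is stable. That filter depends on the unknown $x$, and they could not guarantee stability for the filter computed from the data.

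The difficulty is not peculiar to their method. Once the matrix in $\hat x=Bz$ depends on $z$, a bound on its norm no longer controls the response to a change in $z$. A truncation index chosen by GCV, for instance, makes $\hat x$ discontinuous. The quantity which does control the response is the Lipschitz constant of $z\mapsto\hat x$. We therefore ask how much accuracy must be given up, among all estimators, to obtain a prescribed Lipschitz constant.

One obstruction is well known. Suppose that a $\Lambda$-Lipschitz estimator has root mean-square error at most $\varepsilon$ on a set $K$. Applying it to two solutions with the same noise gives

$$|x-x'|\le 2\varepsilon+\Lambda|A(x-x')|,\qquad x,x'\in K. \tag{2}$$

Two-point bounds of this kind underlie the instability theorems of Gottschling, Antun, Hansen and Adcock [10]. Chakraborty, Luo and Barber [3] prove an analogue for stability under replacement of one observation, and match it, or nearly so, in several particular problems.

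Much less is known in the other direction. For a single linear functional on a convex set, Donoho [7] showed that affine estimators are nearly minimax and are governed by a modulus of continuity. Linear methods also suffice for ellipsoids with deterministic errors (Melkman and Micchelli [12]), but they can be far from minimax on other convex sets [8]. Cohen, DeVore, Petrova and Wojtaszczyk [4] obtain Lipschitz decoders from Kirszbraun's extension theorem [11]. Their deterministic bounds charge for the whole norm of the noise, here about $\sigma\sqrt m$. Yukawa [18] converts discontinuous proximity operators into Lipschitz ones. Finally, one may average an estimator over artificial perturbations of the data [2, 5], which bounds the typical sensitivity by a multiple of $\varepsilon/\sigma$. For a linear estimator, however, $\varepsilon/\sigma$ is at least the Frobenius norm, whereas the Lipschitz constant is the spectral norm.

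We shall show that on a convex set, (2) is the only obstruction, up to absolute constants. If any estimator has root mean-square error at most $\varepsilon$ on a convex $K$, and (2) holds, then some $5\Lambda$-Lipschitz estimator has error at most $3\varepsilon$ (Theorem 2). The compromise between stability and fidelity thus splits into a statistical problem which ignores stability and a geometrical problem which ignores noise. Nothing is assumed about the dimensions or the singular values.

This follows from Theorem 1, which stabilizes any given estimator and compares the errors solution by solution. Theorem 3 allows $\sigma$ to be unknown when $m>\operatorname{rank}A$, with a larger constant and an additional error term. These three are existence theorems. Theorem 4 gives an explicit construction from a Lipschitz pilot estimator when $\sigma$ is known, and leads to a single stable estimator for both $X$ and $Y$.

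The proofs borrow four devices: the minimax proof of Kirszbraun's theorem (Minty [13]), the splitting of a Gaussian observation into two independent ones (Nemirovski [14]), the control of selection bias by information (Russo and Zou [17]), and $Q$-aggregation (Dai, Rigollet and Zhang [6]). The main new step is Lemma 3.

## 2. Class of estimators

To treat $X$ and $Y$ together, we fix an $l\times n$ matrix $C$ and estimate $Cx$. An *estimator* is any Borel map $\delta:\mathbb R^m\to\mathbb R^l$, and its risk is

$$R(\delta,x,\sigma)=\big\langle|\delta(Ax+\sigma\xi)-Cx|^2\big\rangle .$$

The choices $C=1$ and $C=A$ give $\langle X\rangle$ and $\langle Y\rangle$. We denote by $\mathcal S_L$ the class of estimators $f$ such that

$$|f(z)-f(z')|\le L|z-z'|\qquad\text{for all }z,z'\in\mathbb R^m .$$

For a random vector or scalar $v$ we put $\|v\|=\langle|v|^2\rangle^{1/2}$.

We first give a criterion for a risk bound to be attainable in $\mathcal S_L$. Let the parameter $(x,\sigma)$ be random, with finitely many values, and independent of $\xi$. We call $(x',\sigma',\xi')$ a *twin* of $(x,\sigma,\xi)$ if the two triples are independent and identically distributed conditionally on some finite-valued random variable $U$. We then write $z'=Ax'+\sigma'\xi'$. The variable $U$ may depend on the noise as well as on the parameter.

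**LEMMA 1.** *Let $\Theta$ be a set of parameters, and let $b:\Theta\to[0,\infty)$. Suppose that*

$$\|C(x-x')\|^2\le L^2\|z-z'\|^2+2\langle b(x,\sigma)\rangle \tag{3}$$

*for every finitely supported distribution on $\Theta$ and every twin. Then some $f\in\mathcal S_L$ satisfies $R(f,x,\sigma)\le b(x,\sigma)$ throughout $\Theta$.*

**PROOF.** Fix such a distribution, and put $t=Cx$. We begin by proving that

$$\inf_{f\in\mathcal S_L}\|f(z)-t\|^2\le\langle b\rangle. \tag{4}$$

Replace $z$ by a finite-valued function of $(x,\sigma,\xi)$ which is close to it in mean square. This changes $\|z-z'\|^2$ arbitrarily little, uniformly over twins. It also changes $\|f(z)-t\|$ arbitrarily little, uniformly over $\mathcal S_L$. So we may suppose that $(t,z)$ takes finitely many values $(t_i,z_i)$, with probabilities $\mu_i>0$.

For a probability vector $\nu$ on these values, put

$$G(\nu)=\operatorname{Var}_\nu t-L^2\operatorname{Var}_\nu z,$$

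where $\operatorname{Var}$ is the mean squared distance from the mean. Every finite convex decomposition $\mu=\sum_jp_j\nu^j$ is realized by a twin. Indeed, take $U=j$ with probability $p_j\nu^j_i/\mu_i$ when the $i$th value occurs, and draw a conditionally independent copy given $U$. For this twin, (3) reads $\sum_jp_jG(\nu^j)\le\langle b\rangle$.

The concave envelope of $G$ is therefore at most $\langle b\rangle$ at $\mu$. Since $\mu$ is in the relative interior of the simplex, the envelope has a supporting affine function there. This gives numbers $c_i$ with $\sum\mu_ic_i\le\langle b\rangle$ and

$$G(\nu)\le\sum_i\nu_ic_i\qquad\text{for every }\nu. \tag{5}$$

Now let $z_0$ be any point of $\mathbb R^m$. By the minimax theorem, with $t_0$ ranging over the convex hull of the $t_i$,

$$\min_{t_0}\max_\nu\sum_i\nu_i\big[|t_0-t_i|^2-L^2|z_0-z_i|^2-c_i\big]\le\max_\nu\Big[G(\nu)-\sum_i\nu_ic_i\Big]\le0 .$$

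Hence there is a $t_0$ such that

$$|t_0-t_i|^2\le L^2|z_0-z_i|^2+c_i\qquad\text{for all }i. \tag{6}$$

Adjoin $(t_0,z_0)$ to the list, with $c_0=0$. Property (5) survives. For if the new point has weight $1-a$ and the old points have weights $a\nu_i$, then $G$ takes the value

$$a^2G(\nu)+a(1-a)\sum_i\nu_i\big[|t_0-t_i|^2-L^2|z_0-z_i|^2\big]\le a\sum_i\nu_ic_i .$$

Repeat this step along a dense sequence of points $z_0$, setting $f(z_0)=t_0$ each time. By (6), $f$ extends to a member of $\mathcal S_L$, and $|f(z_i)-t_i|^2\le c_i$ at the original points. This proves (4).

Next take finitely many parameters in $\Theta$, and let $\epsilon>0$. The vectors which dominate, coordinate by coordinate, the risk vector of some $f\in\mathcal S_L$ form a convex set. If this set omitted the vector with coordinates $b+\epsilon$, a separating hyperplane would have non-negative coefficients. Normalized, these would form a distribution violating (4). Thus the sets

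$$\{f\in\mathcal S_L:R(f,x,\sigma)\le b(x,\sigma)+\epsilon\},\qquad(x,\sigma)\in\Theta,\quad\epsilon>0,$$

have the finite intersection property. On each of them $f(0)$ is bounded, so each is compact under locally uniform convergence, by the Arzelà–Ascoli theorem and Fatou's lemma. They therefore have a common member. ∎

## 3. Stabilization of an arbitrary estimator

To verify (3) we must deal with twins whose data are close only because their noises cancel the difference between $Ax$ and $Ax'$. We shall add further noise and condition on the result. The next lemma limits how much of the cancellation can survive this conditioning.

Write $H(P,Q)$ for the relative entropy of $P$ with respect to $Q$. We use the inequality [1, Section 4.9]

$$\int F\,dP\le H(P,Q)+\log\int e^F\,dQ. \tag{7}$$

**LEMMA 2.** *Let $\eta$ and $\zeta'$ be standard Gaussian vectors in $\mathbb R^m$, let $S$ and $h$ be random vectors, and let $\rho>0$ be a random variable. Suppose that $\eta$ is independent of $S$, and that $\zeta'$ is independent of $(\eta,S,h,\rho)$. Put $g=\langle\eta\mid S,h+\rho\zeta'\rangle$.*

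(a) *If $\rho=1$, then $\|g\|\le\|h\|$.*

(b) *In general, $\|g\|^2\le\|h\|^2+8m\|\rho-1\|^2+6$.*

**PROOF.** Regard $g$ as a Borel function of its two conditioning variables, and set

$$F(\eta,S,v)=\eta\cdot g(S,v)-\tfrac12|g(S,v)|^2 .$$

Then $\langle F(\eta,S,h+\rho\zeta')\rangle=\frac12\|g\|^2$. If $Q$ is the law of $(\eta,S,\zeta')$, integration over $\eta$ gives $\int e^FdQ=1$. If $P$ is the law of $(\eta,S,h+\rho\zeta')$, convexity of relative entropy gives

$$2H(P,Q)\le\big\langle|h|^2+m(\rho^2-1-2\log\rho)\big\rangle. \tag{8}$$

Part (a) follows from (7) and (8).

For (b), let $\tilde\rho=\rho$ when $\rho\ge\frac12$, and $\tilde\rho=1$ otherwise. Then $\tilde\rho^2-1-2\log\tilde\rho\le3(\tilde\rho-1)^2$. Apply (7) and (8), with $\tilde\rho$ in place of $\rho$, to the positive part $F_+$, for which $\int e^{F_+}dQ\le2$. It follows that the event $\rho\ge\frac12$ contributes at most

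$$\|h\|^2+3m\|\tilde\rho-1\|^2+2\log2$$

to $2\langle F\rangle$. On the event $\rho<\frac12$ we have

$$2F\le|\eta|^2\le2(|\eta|-\sqrt m)^2+8m(\rho-1)^2 .$$

We add the two contributions and use

$$\big\langle(|\eta|-\sqrt m)^2\big\rangle\le m^{-1}\big\langle(|\eta|^2-m)^2\big\rangle=2. \tag{9}$$

This proves (b). ∎

From now on $0<\alpha<1$, and

$$\tau=\frac\sigma\alpha,\qquad\kappa=\frac{1+\alpha}{1-\alpha}.$$

The stable estimator will work at noise level $\sigma$, and will be compared with the given estimator at level $\tau$.

**LEMMA 3.** *Let $\sigma$ be fixed, and let $\delta$ be any estimator. For every pair of twins there is a sigma-field $\mathcal G$, on an enlarged probability space, such that $\bar x=\langle x\mid\mathcal G\rangle$ and $\bar x'=\langle x'\mid\mathcal G\rangle$ satisfy*

$$\|C(x-x')\|^2\le\|C(\bar x-\bar x')\|^2+2\langle R(\delta,x,\tau)\rangle, \tag{10}$$

$$\|A(\bar x-\bar x')\|\le\kappa\|z-z'\|. \tag{11}$$

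**PROOF.** Take standard Gaussian vectors $\chi,\zeta,\zeta'$, independent of each other, of the twins and of $U$. Put

$$\eta=\sqrt{1-\alpha}\,\xi-\sqrt\alpha\,\chi,\qquad q=z+\tau\sqrt{\alpha(1-\alpha)}\,\chi,\qquad w=q+\tau\sqrt{1-\alpha}\,\zeta. \tag{12}$$

Define $\eta',q',w'$ from the primed variables, using the *same* $\chi$. Since

$$q=Ax+\tau\sqrt\alpha\,\big(\sqrt\alpha\,\xi+\sqrt{1-\alpha}\,\chi\big),$$

the standard Gaussian vector $\eta$ is independent of $(x,q,\zeta)$, and $w$ is an observation of $Ax$ at noise level $\tau$. Let $\mathcal G$ be generated by $(w,w')$.

In proving (10) we may assume that its right side is finite. The errors $E=Cx-\delta(w)$ and $E'=Cx'-\delta(w')$ are independent and identically distributed given $(U,\chi)$. Hence $\langle E\cdot E'\rangle\ge0$, and

$$\|E-E'\|^2\le2\langle R(\delta,x,\tau)\rangle .$$

The vector $\delta(w)-\delta(w')$ is $\mathcal G$-measurable, so it approximates $C(x-x')$ no better than the orthogonal projection $C(\bar x-\bar x')$ does. Pythagoras' theorem gives (10).

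For (11), take $S=(q,\zeta)$ and $h=(z'-z)/(\tau\sqrt{1-\alpha})$. Then $w$ is a function of $S$, and

$$w'=q+\tau\sqrt{1-\alpha}\,(h+\zeta').$$

Thus $\mathcal G$ is contained in the sigma-field generated by $(S,h+\zeta')$, and Lemma 2(a) gives $\|\langle\eta\mid\mathcal G\rangle\|\le\|h\|$. By symmetry the same bound holds for $\eta'$. Now condition the identity

$$A(x-x')=z-z'-\frac{\sigma}{\sqrt{1-\alpha}}(\eta-\eta')$$

on $\mathcal G$. We obtain (11), because $1+2\alpha/(1-\alpha)=\kappa$. ∎

Lemma 3 replaces the twins by averaged solutions whose *exact* data are close. Convexity allows us to apply a noise-free estimate to these averages.

**THEOREM 1.** *Let $K\subset\mathbb R^n$ be convex, let $d:K\to[0,\infty)$ be convex, and suppose that*

$$|C(x-x')|^2\le\Lambda^2|A(x-x')|^2+d(x)+d(x'),\qquad x,x'\in K. \tag{13}$$

*For every estimator $\delta$, every $\sigma>0$ and every $\alpha\in(0,1)$, there is an $f\in\mathcal S_{\kappa\Lambda}$ such that*

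$$R(f,x,\sigma)\le R(\delta,x,\sigma/\alpha)+d(x)\qquad\text{for all }x\in K. \tag{14}$$

**PROOF.** Let $\Theta$ consist of the pairs $(x,\sigma)$ with $x\in K$ and $R(\delta,x,\tau)<\infty$. Consider any twins on $\Theta$. The averages $\bar x,\bar x'$ lie in $K$, and $d(\bar x)\le\langle d(x)\mid\mathcal G\rangle$, with the same inequality for $x'$. By (13) and (11),

$$\|C(\bar x-\bar x')\|^2\le\kappa^2\Lambda^2\|z-z'\|^2+2\langle d(x)\rangle .$$

With (10), this is (3) for $L=\kappa\Lambda$ and $b=R(\delta,x,\tau)+d(x)$. Lemma 1 completes the proof. ∎

For example, the average of four independent data sets has half the noise level of one. Taking $\alpha=\frac12$, we see that a $3\Lambda$-Lipschitz function of this average does as well as $\delta$ does with one data set, apart from the term $d$.

The argument also covers sparse solutions, under an inequality of restricted eigenvalue type (see [16]). Here $|h|_1=\sum|h_i|$.

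**COROLLARY 1.** *Let $C=1$, and suppose that $|h|^2\le\Lambda^2|Ah|^2+|h|_1^2/(4k)$ for all $h$. For every $\delta$, $\sigma$ and $\alpha$, some $f\in\mathcal S_{\sqrt2\kappa\Lambda}$ satisfies $R(f,x,\sigma)\le2R(\delta,x,\sigma/\alpha)$ for all $x$ with at most $k$ non-zero coordinates.*

**PROOF.** For twins on this set, $|x-x'|_1^2\le2k|x-x'|^2$. Jensen's inequality and (11) therefore give

$$\|\bar x-\bar x'\|^2\le\kappa^2\Lambda^2\|z-z'\|^2+\tfrac12\|x-x'\|^2 .$$

Insert this in (10), rearrange, and apply Lemma 1 to the parameters of finite risk. ∎

## 4. Stability and fidelity on a convex set

For a non-empty set $K$, define

$$M(\sigma)=\inf_\delta\sup_{x\in K}R(\delta,x,\sigma),\qquad M_\Lambda(\sigma)=\inf_{f\in\mathcal S_\Lambda}\sup_{x\in K}R(f,x,\sigma),$$

$$\omega(\Lambda)=\sup_{x,x'\in K}\big\{|C(x-x')|-\Lambda|A(x-x')|\big\}.$$

The first is the ordinary minimax risk, and the second is the minimax risk under the stability constraint. The third does not involve the noise.

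**THEOREM 2.** *For all matrices $A$ and $C$, every non-empty convex set $K$, and all $\sigma,\Lambda>0$,*

$$M_\Lambda(\sigma)\ge\max\big\{M(\sigma),\tfrac14\omega(\Lambda)^2\big\},\qquad M_{5\Lambda}(\sigma)\le4M(\sigma)+\omega(\Lambda)^2. \tag{15}$$

*More generally, if $0<\alpha<1$, $\beta>0$ and $c=\kappa\sqrt{1+\beta}$, then*

$$M_{c\Lambda}(\sigma)\le\alpha^{-2}M(\sigma)+\tfrac12(1+\beta^{-1})\,\omega(\Lambda)^2. \tag{16}$$

**PROOF.** For $f\in\mathcal S_\Lambda$ and fixed $x,x'\in K$, use the same noise in both observations. The triangle inequality gives

$$|C(x-x')|\le R(f,x,\sigma)^{1/2}+R(f,x',\sigma)^{1/2}+\Lambda|A(x-x')|,$$

and the lower bound follows.

For the upper bound we may assume that $\omega=\omega(\Lambda)$ is finite. Squaring the inequality $|C(x-x')|\le\omega+\Lambda|A(x-x')|$, we obtain (13) with $\Lambda\sqrt{1+\beta}$ in place of $\Lambda$, and with the constant function $d=\frac12(1+\beta^{-1})\omega^2$. Theorem 1 gives

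$$M_{c\Lambda}(\sigma)\le M(\sigma/\alpha)+d .$$

After a translation we may suppose that $0\in K$, so that $\alpha K\subset K$. The estimator $w\mapsto\alpha^{-1}\delta(\alpha w)$ has risk $\alpha^{-2}R(\delta,\alpha x,\sigma)$ at $(x,\sigma/\alpha)$. Hence $M(\sigma/\alpha)\le\alpha^{-2}M(\sigma)$, which proves (16). The choice $\alpha=\frac12$, $\beta=1$ has $c=3\sqrt2<5$, and gives (15). ∎

If $M(\sigma)\le\varepsilon^2$ and $\omega(\Lambda)\le2\varepsilon$, then $M_{5\Lambda}(\sigma)\le8\varepsilon^2<(3\varepsilon)^2$. This is the assertion made in the introduction. By (16), the factor 5 may be replaced by any number greater than 1, if the other constants are increased.

The next two examples concern the hypotheses. Both use the following observation. If $(x,z)$ and $(x',z')$ each obey (1), with $x,x'\in K$ and any joint distribution, then every $f\in\mathcal S_L$ satisfies

$$2\sup_{K}R(f,\cdot,\sigma)^{1/2}\ge\|C(x-x')\|-L\|z-z'\|. \tag{17}$$

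**EXAMPLE 1.** *Without convexity, the upper bound in Theorem 2 fails for every choice of constants.*

Write $x=(u,t)\in\mathbb R^k\times\mathbb R$, and take

$$Ax=k^{1/2}u,\qquad C=1,\qquad K=\{0\}\cup\{(u,1):|u|=k^{-1/6}\},\qquad\Lambda=2k^{-1/3}.$$

Then $\omega(\Lambda)=0$. Fix $\sigma$ and let $k\to\infty$. The mean of $|z|^2$ is $k\sigma^2$ at the origin and $k\sigma^2+k^{2/3}$ on the sphere, and its variance is $O(k)$. Estimate $x$ by $0$ or $(0,1)$ according to which mean is nearer. Chebyshev's inequality shows that $M(\sigma)=O(k^{-1/3})$.

Now let $x=0$, and let $x'$ be uniform on the sphere. Both $z$ and $z'$ are rotation invariant, so they can be coupled to have the same direction. Their lengths differ from $\sigma\sqrt k$ by $O(k^{1/6})$ in root mean square, so $\|z-z'\|=O(k^{1/6})$. By (17), $\liminf M_{c\Lambda}(\sigma)\ge\frac14$ for every fixed $c$.

**EXAMPLE 2.** *The factor $\kappa$ in Theorem 1 cannot be replaced by any $L<1/(1-\alpha)$.* Thus $\kappa$ is within a factor of two of the best possible, and some reduction of the noise is necessary.

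Take $A=C=1$, $K=\mathbb R^n$, $\Lambda=1$, $d=0$ and $\sigma=\alpha$. Choose $b>1$ with $L(b-\alpha)<b$, and let $x_j$ be $b\sqrt{2\log n}$ times the $j$th unit vector. Let $\delta$ return $x_j$ when the $j$th coordinate of the data is the largest. At unit noise level it errs at $x_j$ with probability $O(n^{-a})$ for some $a>0$. Hence $R(\delta,x_j,1)\to0$ as $n\to\infty$.

Let $x=x_J$ with $J$ uniform, and let $J'$ index the largest coordinate of $z$ other than the $J$th. Put $x'=x_{J'}$, and form $z'$ by exchanging these two coordinates of $z$. The map $(J,z)\mapsto(J',z')$ is an involution which preserves Lebesgue measure and the joint density, so $(x',z')$ obeys (1). We have

$$|x-x'|=2b\sqrt{\log n},\qquad\|z-z'\|=\big(2(b-\alpha)+o(1)\big)\sqrt{\log n}.$$

By (17), applied to the set of the $x_j$, the largest risk of any $f\in\mathcal S_L$ on this set is at least a positive multiple of $\log n$. So (14) fails for large $n$.

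## 5. Unknown variance

GCV does not require $\sigma$, and a stable substitute for it should not do so either. Let $r=\operatorname{rank}A$.

**THEOREM 3.** *Suppose that $m>r$, and that $K$, $d$ and $\Lambda$ are as in Theorem 1. Let $0<\alpha<1$, and put*

$$L=\frac{20\Lambda}{1-\alpha}\sqrt{\frac m{m-r}} .$$

*For every estimator $\delta$ there is a single $f\in\mathcal S_L$ such that*

$$R(f,x,\sigma)\le R(\delta,x,\sigma/\alpha)+d(x)+\tfrac32L^2\sigma^2\qquad\text{for all }x\in K\text{ and all }\sigma>0. \tag{18}$$

**PROOF.** We apply Lemma 1 to all pairs $(x,\sigma)$ for which the right side of (18) is finite. The twins may now have different noise levels. Define the variables (12) and their primed versions with $\tau=\sigma/\alpha$ and $\tau'=\sigma'/\alpha$, and let $\mathcal G$ again be generated by $(w,w')$. The proof of (10) is unchanged. We need a substitute for (11).

Put $\Delta=\|z-z'\|$ and $\Gamma=\sqrt m\,\|\tau-\tau'\|$. Then $\|q-q'\|\le\Delta+\frac12\Gamma$. Also

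$$w'=q+\tau\sqrt{1-\alpha}\,(h+\rho\zeta'),\qquad h=\frac{q'-q}{\tau\sqrt{1-\alpha}},\qquad\rho=\frac{\tau'}\tau .$$

Apply Lemma 2(b) conditionally on $\tau$, with $S=(q,\zeta)$. Multiply by $\tau^2$ and average. Since $\mathcal G$ is contained in the sigma-field generated by $(\tau,S,h+\rho\zeta')$, we find

$$\|\langle\tau\eta\mid\mathcal G\rangle\|\le\frac{\Delta+\frac12\Gamma}{\sqrt{1-\alpha}}+3\Gamma+3\|\tau\| .$$

The same bound holds for $\tau'\eta'$. Conditioning the identity

$$A(x-x')=z-z'-\frac\alpha{\sqrt{1-\alpha}}\big[\tau\eta-\tau'\eta'+\sqrt\alpha\,(\tau-\tau')\chi\big]$$

on $\mathcal G$, we obtain

$$(1-\alpha)\|A(\bar x-\bar x')\|\le2\Delta+8\alpha\Gamma+6\|\sigma\|. \tag{19}$$

The residuals control $\Gamma$. Let $\Pi$ be the projection on the orthogonal complement of the range of $A$. Then $|\Pi z|=\sigma|\Pi\xi|$. By (9) in dimension $m-r$, this differs from $\sigma\sqrt{m-r}$ by at most $\sqrt2\|\sigma\|$ in root mean square. The same is true of the twin, so

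$$\alpha\Gamma=\sqrt m\,\|\sigma-\sigma'\|\le\sqrt{\frac m{m-r}}\,\big(\Delta+2\sqrt2\|\sigma\|\big).$$

Since $16\sqrt2+6<30$, substitution in (19) gives

$$\Lambda^2\|A(\bar x-\bar x')\|^2\le\tfrac14L^2(\Delta+3\|\sigma\|)^2\le L^2\Delta^2+3L^2\langle\sigma^2\rangle .$$

Combine this with (10) and (13), as in Theorem 1. We obtain (3), with $b$ equal to the right side of (18). ∎

The new term has the size of the variance which a linear estimator of norm $L$ incurs in a single direction.

To see what the theorem says about GCV, fix $\epsilon>0$. Let $P$ be the projection on the right singular vectors of $A$ whose singular values are at least $\epsilon$. Then (13) holds on $\mathbb R^n$ with $C=P$, $\Lambda=1/\epsilon$ and $d=0$. Let $\delta$ be any estimator of $x$ which does not use $\sigma$, such as a ridge or multi-parameter estimator tuned by GCV. Apply Theorem 3 to $P\delta$, and replace $f$ by $Pf$. We obtain a Lipschitz estimator, also free of $\sigma$, whose $\langle X\rangle$ at level $\sigma$ exceeds that of $\delta$ at level $\sigma/\alpha$ by at most

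$$|(1-P)x|^2+\tfrac32L^2\sigma^2 .$$

If $m\ge2r$, then $L$ is at most $1/\epsilon$ times a constant depending only on $\alpha$.

**EXAMPLE 3.** *The factor $\sqrt{m/(m-r)}$ in Theorem 3 is necessary, up to a constant.*

Let $Ax=(x,0)$, $C=1$, $K=\mathbb R^n$, $\Lambda=1$ and $d=0$. Split the data as $z=(z_1,z_2)$, with $z_1\in\mathbb R^n$. Let $\delta(z)=z_1$ if $|z_1|^2/n>T|z_2|^2/(m-n)$, and $\delta(z)=0$ otherwise.

At $x=0$ the probability $p$ of the first case tends to zero as $T\to\infty$, uniformly in $m>n\ge1$. By the Cauchy–Schwarz inequality, $R(\delta,0,\tau)\le n\tau^2\sqrt{3p}$. Choose $T$ so that this is at most $n\sigma^2/4$.

Suppose that $f\in\mathcal S_L$ satisfies (18), for some value of $L$. For each $x$ the risk of $\delta$ tends to zero with $\sigma$. Hence $f(x,0)=x$, and in particular $L\ge1$. At $x=0$ we then have

$$\sigma\sqrt n=\|z_1\|\le\|f(z)\|+L\|z_2\|\le\sigma\big(\tfrac12\sqrt n+\sqrt{3/2}\,L+L\sqrt{m-n}\big).$$

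Thus $n\le25L^2(m-n)$, and so $m/(m-n)\le26L^2$.

## 6. Algorithm for a stable estimator

We return to known $\sigma$, and drop the convexity assumption. Suppose that, besides $\delta$, we have a *pilot* estimator $B\in\mathcal S_\Lambda$, with $\Lambda>0$. It might be a ridge estimator with a small parameter. We shall combine the stability of $B$ with the accuracy of $\delta$. Only the bias of $B$ will enter the error bound, so its variance may be very large.

Put $L=\kappa\Lambda$ and $\gamma=(1-\alpha)\tau^2$. For $v\in\mathbb R^m$ and $g\in\mathbb R^l$, let $\nu_{v,g}$ be the distribution on $\mathbb R^m$ with density proportional to

$$\exp\Big\{-\frac{|w-v|^2+L^{-2}|\delta(w)-g|^2}{2\gamma}\Big\}.$$

Denote the means of $w$ and $\delta(w)$ under this distribution by $\bar w$ and $\bar\delta$. The function

$$\Phi(v,g)=\gamma\log\int\exp\Big\{\frac{2w\cdot v-|w|^2+L^{-2}\big(2\delta(w)\cdot g-|\delta(w)|^2\big)}{2\gamma}\Big\}\,dw$$

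is a multiple of the logarithm of a Laplace transform which is finite everywhere. It is therefore smooth and convex, and its gradient is $(\bar w,L^{-2}\bar\delta)$.

The algorithm has three steps.

**Split.** Draw a standard Gaussian vector $\chi$, and form

$$q=z+\sigma\sqrt{\frac{1-\alpha}\alpha}\,\chi,\qquad p=B\Big(z-\sigma\sqrt{\frac\alpha{1-\alpha}}\,\chi\Big).$$

**Solve.** Find the unique minimizer $(v,g)$ of the strongly convex function

$$\Phi(v,g)+\tfrac12|v|^2-2q\cdot v+L^{-2}\big[\tfrac12\alpha|g|^2-(1+\alpha)p\cdot g\big].$$

It is characterized by

$$v+\bar w=2q,\qquad\alpha g+\bar\delta=(1+\alpha)p. \tag{20}$$

**Average.** Return $f(z)$, the mean over $\chi$ of the resulting $\bar\delta$.

Thus $f(z)$ is a weighted average of the estimates which $\delta$ makes from perturbed data. The weights are those of $Q$-aggregation [6] over a Gaussian cloud, except that the cloud is recentred by the first equation in (20). The recentring is what controls the dependence on $q$.

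**THEOREM 4.** *For any estimator $\delta$ and any $B\in\mathcal S_\Lambda$, the algorithm returns an $f\in\mathcal S_{\kappa\Lambda}$ such that*

$$R(f,x,\sigma)\le R(\delta,x,\sigma/\alpha)+\kappa|b(x)|^2\qquad\text{for all }x\in\mathbb R^n,$$

*where $b(x)=\langle B(Ax+\sigma\xi/\sqrt{1-\alpha})\rangle-Cx$. If $B$ is linear, $b(x)=(BA-C)x$.*

**PROOF.** We first prove stability. Let $\Delta$ denote the difference between the values of a quantity for two inputs $(p,q)$. Convexity of $\Phi$ gives

$$\Delta\bar w\cdot\Delta v+L^{-2}\Delta\bar\delta\cdot\Delta g\ge0 .$$

By the first equation in (20), $\Delta\bar w\cdot\Delta v\le|\Delta q|^2$. Eliminating $\Delta g$ by the second, we obtain

$$|\Delta\bar\delta|^2\le(1+\alpha)|\Delta\bar\delta|\,|\Delta p|+\alpha L^2|\Delta q|^2 .$$

Hence $\bar\delta$ is Lipschitz in $(p,q)$, and the mean over $\chi$ exists. For fixed $\chi$ we have $\Delta q=\Delta z$ and $(1+\alpha)|\Delta p|\le(1-\alpha)L|\Delta z|$. The last inequality then implies

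$$\big(|\Delta\bar\delta|-L|\Delta z|\big)\big(|\Delta\bar\delta|+\alpha L|\Delta z|\big)\le0 .$$

So $|\Delta\bar\delta|\le L|\Delta z|$, and $f\in\mathcal S_L$.

For the risk, fix $x$ with $R(\delta,x,\tau)<\infty$, and put $t=Cx$. In the notation of (12), $p=B(Ax+\sigma\eta/\sqrt{1-\alpha})$, which is independent of $q$. Write $p=t+b+e$, where $b=b(x)$ and $e$ has mean zero.

Let $\mu$ be the Gaussian distribution with mean $q$ and covariance $\gamma I$, and let $\nu=\nu_{v,g}$ at the solution of (20). Subscripts will indicate means over $w$ under these distributions. By (12), the expected value of $\langle|\delta-t|^2\rangle_\mu$ is $R(\delta,x,\tau)$. In particular, $\delta$ is almost surely square integrable under $\mu$. Put

$$\delta_0=\langle\delta\rangle_\mu,\qquad D=\bar\delta-\delta_0,\qquad\lambda=\frac\alpha{1+\alpha},\qquad\beta=2\lambda\gamma L^2 .$$

The function $\ell=\log(d\nu/d\mu)$ satisfies

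$$\gamma\ell(w)=w\cdot(v-q)-\frac{|\delta(w)-g|^2}{2L^2}+\text{constant}.$$

Since $\langle\ell\rangle_\mu\le0$, we have $H(\nu,\mu)\le\langle\ell\rangle_\nu-\langle\ell\rangle_\mu$. Also $(\bar w-q)\cdot(v-q)\le0$, by (20). Therefore

$$2\gamma L^2H(\nu,\mu)\le\langle|\delta-\delta_0|^2\rangle_\mu-\langle|\delta-\delta_0|^2\rangle_\nu+2D\cdot(g-\delta_0).$$

Multiply by $\lambda$, and substitute

$$\lambda(g-\delta_0)=t+b+e-\delta_0-\frac D{1+\alpha},$$

which follows from (20). This bounds $2D\cdot(\delta_0-t)$ from above. Inserting the bound in

$$|\bar\delta-t|^2=|\delta_0-t|^2+2D\cdot(\delta_0-t)+|D|^2,$$

we get

$$\begin{aligned}|\bar\delta-t|^2\le{}&\Big[|\delta_0-t|^2+\lambda\langle|\delta-\delta_0|^2\rangle_\mu\Big]+\Big[2D\cdot b-\kappa^{-1}|D|^2\Big]\\&+\Big[\big\langle2e\cdot(\delta-\delta_0)-\lambda|\delta-\delta_0|^2\big\rangle_\nu-\beta H(\nu,\mu)\Big].\end{aligned}$$

The first bracket is at most $\langle|\delta-t|^2\rangle_\mu$, and the second is at most $\kappa|b|^2$. By (7), the third is at most

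$$\beta\log\Big\langle\exp\frac{2e\cdot(\delta-\delta_0)-\lambda|\delta-\delta_0|^2}\beta\Big\rangle_\mu. \tag{21}$$

A real $c$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\langle e^{F-\langle F\rangle}\rangle\le e^{c^2/2}$ [1, Theorem 5.5]. Our constants obey $\lambda\beta=2\Lambda^2\sigma^2/(1-\alpha)$, so

$$\langle\exp(2e\cdot a/\beta)\rangle\le\exp(\lambda|a|^2/\beta)$$

for every fixed vector $a$. As $e$ is independent of $q$, Jensen's inequality shows that (21) has non-positive expected value. Thus $\|\bar\delta-t\|^2\le R(\delta,x,\tau)+\kappa|b|^2$. Averaging over $\chi$ cannot increase the risk. ∎

The ideal filter of [15] serves for $X$ and $Y$ at once. By running the algorithm on bands of singular values, we can retain this feature.

**COROLLARY 2.** *Let $\delta$ be any estimator of $x$. Fix $\sigma,\epsilon>0$, $\alpha\in(0,1)$ and $\vartheta>1$, and let $P$ be the projection of Section 5. There is an estimator $f$ with Lipschitz constant at most $\kappa/(\epsilon\sqrt{1-\vartheta^{-2}})$ such that, for all $x$,*

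$$\langle X(f)\rangle\le\langle X(\delta)\rangle+|(1-P)x|^2,\qquad\langle Y(f)\rangle\le\vartheta^2\langle Y(\delta)\rangle+|A(1-P)x|^2 .$$

*Here $f$ is evaluated at noise level $\sigma$, and $\delta$ at level $\sigma/\alpha$.*

**PROOF.** For $j\ge0$, let $P_j$ project on the right singular vectors with singular values in $[\epsilon\vartheta^j,\epsilon\vartheta^{j+1})$. Apply Theorem 4 to $P_j\delta$, with $C=P_j$ and $B=P_jA^+$, where $A^+$ is the Moore–Penrose inverse. This pilot is unbiased and has norm at most $(\epsilon\vartheta^j)^{-1}$.

The resulting $f_j$ takes its values in the range of $P_j$, and its risk is at most that of $P_j\delta$. Put $f=\sum f_j$. The bands are orthogonal, so we may add the squared Lipschitz bounds, and likewise the errors $X$. Their images under $A$ are also orthogonal, and the squared singular values in one band differ by at most the factor $\vartheta^2$. This gives the bound for $Y$. ∎

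## 7. Conclusion

For Gaussian noise of known variance and a convex set of solutions, the stability compatible with an attainable accuracy can be read, up to absolute constants, from pairs of exact solutions. An estimator which is much more sensitive than (2) requires can be replaced by one which is not, with a maximum error of the same order.

Some cautions are in order. The theorems replace an estimator; they do not say that GCV, or any other given rule, is itself stable. On a non-convex set, Example 1 shows that pairs of solutions may give no warning of an unavoidable instability. The algorithm of Section 6 is a strongly convex minimization, but it involves $m$-dimensional integrals, and we have not bounded its cost. We have also left open the best constants and the case of non-Gaussian noise.
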